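# Mean splits and variance signals: a sharp threshold for center-outward quantile regression forests with binary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felix, La Vecchia, Liu and Ma (2023) estimate conditional center-outward quantiles with random forest weights, in order to reduce the curse of dimensionality. Their trees split on differences of means, yet in their experiments the covariates act only on the scale of the response. We determine how much such a forest can achieve for centered Gaussian responses and $m$ independent binary covariates, when a fixed fraction of the covariates is tried at each node and the leaves have at least polylogarithmic size. Suppose that the covariates are fair coins and that one of them multiplies the variance by $r>1$. If $r>1+\sqrt2$, then $(\log m)^4$ observations suffice for consistency. If $r<1+\sqrt2$, the required sample size is $\exp\{m^{\gamma+o(1)}\}$ with $\gamma=(1+\sqrt2-r)^2/(2r)$, and with fewer observations the forest returns the unconditional quantiles. The mechanism is overfitting: spurious splits on irrelevant covariates turn a difference of variances into a difference of means. We also treat changes of correlation and unbalanced irrelevant covariates, and we give sufficient conditions for success and for failure with several relevant covariates.

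## 1 Introduction

The multiple-output quantile regression of del Barrio et al. (2022) first estimates a conditional law by weighting the observed responses. It then computes the center-outward quantiles (Hallin et al., 2021) of that estimate. Felix et al. (2023) take the weights from a multivariate random forest (Segal and Xiao, 2011), with the aim of handling many covariates, and leave the theory of this procedure open. Their evidence comes from the design

$$\mathbf Y=(|X_1|+\dots+|X_m|)\,\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\mathbf I_2). \tag{1}$$

The trees compare conditional means, and in (1) all conditional means vanish. The population split criterion is thus zero for every split of every node. We ask how far the advantage of the forest can extend in such a situation. Section 2 gives a sharp answer for binary covariates, and the Appendix contains the proofs. We first recall the closest results.

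### 1.1 Greedy forests with many covariates

Greedy trees can be consistent with far more covariates than observations; see Syrgkanis and Zampetakis (2020), Chi et al. (2022) and Klusowski and Tian (2024). These results concern the conditional mean, and they rely on the population criterion to point to a relevant covariate.

For fair binary covariates and errors independent of them, Tan et al. (2024) prove a near converse. Sparse regression functions with the merged-staircase property and generic coefficients are learned from $O(\log m)$ observations. Without that property, some relevant covariates have no marginal signal, and the sample size must be exponential in $m$. Cattaneo et al. (2022) study splits driven by homoskedastic noise and show that they damage pointwise accuracy.

### 1.2 Quantile regression forests and changes of variance

Meinshausen (2006) and Elie-Dit-Cosaque and Maume-Deschamps (2022) give conditions for the consistency of quantile regression forests in fixed dimension. Athey et al. (2019) show by simulation that mean splits can miss a change of scale. They, and Ćevid et al. (2022), propose other criteria. Ruth and Loughin (2016) observe, again by simulation, that regions of high variance attract spurious splits. We know of no earlier result on the sample size that a mean-split forest needs to find a pure variance signal among many covariates.

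The results of section 1.1 suggest that this sample size is exponential in $m$. We prove that in our model, with one relevant covariate, it is not. It is polylogarithmic above an explicit critical variance ratio, and stretched exponential below it, with an exponent that we identify. Hence the forest does reduce the curse of dimensionality, but below the critical ratio no number of trees and no admissible leaf size can remove it.

Like Tan et al. (2024), we treat the path from the root to a leaf as a stochastic process. They couple this path with one that ignores the responses. In our problem the dependence of the path on the responses is what produces the signal, so we have to track it over a number of levels that grows like a power of $m$.

## 2 Quantile regression forests under a pure variance signal

### 2.1 Basic notions

#### 2.1.1 The model

Let $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,\mathbf Y)\in\mathbb R^m\times\mathbb R^d$. The query point $\mathbf x$ is a further independent copy of $\mathbf X$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

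**Assumption 1** (i) $\mathbf X=(\mathbf V,\mathbf W)$ has independent entries. The $s$ *relevant* covariates in $\mathbf V$ are Bernoulli$(1/2)$. The $m-s$ *noise* covariates in $\mathbf W$ are Bernoulli$(a)$, with $0<a\le1/2$. (ii) $\mathbf Y=\Sigma(\mathbf V)^{1/2}\mathbf e$, where $\mathbf e\sim\mathcal N(\mathbf 0,\mathbf I_d)$ is independent of $\mathbf X$ and the matrices $\Sigma(\mathbf v)$ are positive definite and not all equal. (iii) $d,s,a$ and $\Sigma(\cdot)$ are fixed, while $m$ depends on $n$.

*Key notions.* A *face* $F$ is a subset of $F_0=\{0,1\}^s$ obtained by fixing some coordinates, possibly none. Let $\Sigma_F$ be the average of $\Sigma(\mathbf v)$ over $F$. A free coordinate $j$ cuts $F$ into halves $F^{j,0}$ and $F^{j,1}$. We measure the variance signal on $F$ by

$$\kappa(F)=\max_{j\text{ free}}\|\mathbf K_j\|,\qquad \mathbf K_j=\tfrac12\,\Sigma_F^{-1/2}\big(\Sigma_{F^{j,1}}-\Sigma_{F^{j,0}}\big)\Sigma_F^{-1/2}.$$

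Since $\mathbf I\pm\mathbf K_j$ are positive definite, $\kappa(F)<1$. Let $\underline\kappa$ be the smallest value of $\kappa(F)$ among the faces on which $\Sigma(\cdot)$ is not constant.

#### 2.1.2 The estimator

*Growing a tree.* A tree uses observation $i$ with a random multiplicity $M_i$, and its counts and averages include these multiplicities. A node with at most $k$ observations is a leaf. At any other node, $q$ covariates are drawn uniformly without replacement and *offered* for splitting. Each offered covariate divides the node into groups of sizes $N_0,N_1$ and means $\bar{\mathbf Y}_0,\bar{\mathbf Y}_1$. The tree minimizes the within-group sum of squared Mahalanobis distances, which amounts to maximizing the *gain*

$$\frac{N_0N_1}{N_0+N_1}\,(\bar{\mathbf Y}_1-\bar{\mathbf Y}_0)^\top\hat\Sigma^{-1}(\bar{\mathbf Y}_1-\bar{\mathbf Y}_0). \tag{2}$$

Ties go to the smallest index. Covariates that are constant in the node are discarded. If none remains, or if $\hat\Sigma$ is singular, the node is a leaf.

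*Estimation method.* We follow Felix et al. (2023). In Step 1, one grows $B$ trees with independent randomizations. Each gives equal weights to the observations that fall in the same leaf as $\mathbf x$. Averaging over the trees yields weights $w_i$ and the law $\mathrm P^{(n)}_{w(\mathbf x)}=\sum_i w_i\delta_{\mathbf Y_i}$.

In Step 2, one takes a grid whose empirical law converges weakly, as $n\to\infty$, to the spherical uniform law $\mathrm U_d$ on the unit ball. This grid is coupled with $\mathrm P^{(n)}_{w(\mathbf x)}$ optimally for the quadratic cost. The empirical quantile $\mathbf Q^{(n)}_\pm(\mathbf g|\mathbf x)$ at a grid point $\mathbf g$ is a point in the convex hull of the responses that receive mass from $\mathbf g$. The rule that selects this point will play no role.

**Assumption 2** For some fixed $\delta\in(0,1)$: (i) each tree is grown on a bootstrap sample of size $n$, or on a subsample without replacement of size between $\delta n$ and $n$; (ii) $q\ge\delta m$; (iii) $\hat\Sigma$ is the empirical covariance of the responses in the node; if the $\Sigma(\mathbf v)$ are proportional to one another, as in (1), the one in the root is also allowed; (iv) $k\le n$, $\;k/(\log n\log m)^3\to\infty$ and $\log n\le m^{1-\delta}$.

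The number $B=B_n\ge1$ of trees is arbitrary. Recall that the center-outward quantile function of a law is the gradient of a convex function that pushes $\mathrm U_d$ forward to that law. We write $\mathbf Q_\pm(\cdot|\mathbf x)$ for the one of $\mathbf Y$ given $\mathbf X=\mathbf x$.

**Definition.** The forest is *consistent* if, for all $0<\tau_1<\tau_2<1$,

$$\max_{\tau_1\le|\mathbf g|\le\tau_2}\big|\mathbf Q^{(n)}_\pm(\mathbf g|\mathbf x)-\mathbf Q_\pm(\mathbf g|\mathbf x)\big|\to0\quad\text{in probability},$$

where the maximum is over grid points. It is *blind* if the same holds with $\mathbf Q_\pm(\cdot|\mathbf x)$ replaced by the quantile function of the marginal law of $\mathbf Y$.

Under Assumption 1, a blind forest is not consistent.

### 2.2 A motivating example

The following calculation is heuristic, and the proofs do not use it. Take $d=s=1$, $a=1/2$, $q=m$ and the full sample. Let the two variances have average one and ratio $r>1$, so that $\kappa=\kappa(F_0)=(r-1)/(r+1)$.

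The signed square root of the gain of a noise covariate is roughly standard normal. The best noise covariate therefore reaches about $\pm b$, where $b=\sqrt{2\log m}$. Let $Z_l$ be the sum of the responses in the node at depth $l$, divided by the square root of its size. While the tree splits on noise,

$$Z_{l+1}\approx(Z_l\pm b)/\sqrt2 .$$

A run of equal signs brings $|Z_l|$ close to $b\,(2^{-1/2}+2^{-1}+\cdots)=(1+\sqrt2)\,b$.

Given their sum, independent centered Gaussian variables contribute to it, on average, in proportion to their variances. The spurious mean of the node is thus larger in the volatile group than in the calm one. The signed root gain of the relevant covariate is about

$$\kappa Z_l+\sqrt{1-\kappa^2}\,G,\qquad G\sim\mathcal N(0,1).$$

If $\kappa(1+\sqrt2)>1$, a run of bounded length lifts this above $b$, however large $m$ is. Otherwise $G$ must supply the remainder. At a given level, this has probability about $m^{-\gamma}$ with $\gamma=\{1-(1+\sqrt2)\kappa\}^2/(1-\kappa^2)$. The tree then needs $m^\gamma$ levels, and each level halves the sample.

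### 2.3 The threshold

#### 2.3.1 Waiting for a relevant split

Define the critical signal and the exponent

$$\kappa_*=\frac{1-\sqrt{1-a}}{\sqrt a},\qquad \gamma(\kappa)=\frac{(1-\kappa/\kappa_*)_+^2}{1-\kappa^2}.$$

We have $\kappa_*\le\sqrt2-1$, and $\gamma$ decreases strictly from $1$ to $0$ on $[0,\kappa_*]$. The face of a node is its projection on the relevant coordinates. In a given tree, let $T_F$ be the number of splits made at nodes with face $F$ along the path to $\mathbf x$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $F$ be a face with a free coordinate.*

*(i) If $\kappa(F)>\kappa_*$, then $T_F=O_{\rm p}(1)$.*

*(ii) If $0<\kappa(F)\le\kappa_*$ and $\beta>\gamma(\kappa(F))$, then $\mathrm P(T_F>m^\beta)\to0$.*

*(iii) If $\kappa(F_0)<\kappa_*$ and $0<\beta<\gamma(\kappa(F_0))$, then, with probability tending to one, none of the first $m^\beta$ splits along the path uses a relevant covariate.*

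The proof is in section 4.1.

#### 2.3.2 Center-outward quantiles

The depth of a tree is of order $\log(n/k)$. Comparing it with the waiting times gives the following result, proved in section 4.2.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(i) If $\underline\kappa>\kappa_*$ and $n/k\to\infty$, the forest is consistent.*

*(ii) If $0<\underline\kappa\le\kappa_*$ and $\log(n/k)\ge m^\beta$ for some $\beta>\gamma(\underline\kappa)$, the forest is consistent.*

*(iii) If $\kappa(F_0)<\kappa_*$ and $\log(n/k)\le m^\beta$ for some $\beta<\gamma(\kappa(F_0))$, the forest is blind.*

For $s=1$ we have $\underline\kappa=\kappa(F_0)$, so the bounds match. In that case, let $r>1$ be the largest factor by which the variance of a linear combination of $\mathbf Y$ differs between the two groups. Diagonalizing $\Sigma(0)$ and $\Sigma(1)$ simultaneously gives $\kappa(F_0)=(r-1)/(r+1)$. Substituting $a=1/2$, we obtain the following.

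**Corollary** *Let Assumptions 1 and 2 hold with $s=1$ and $a=1/2$. If $r>1+\sqrt2$, the forest is consistent whenever $n/k\to\infty$, for instance when $m=\lfloor\exp(n^{1/4})\rfloor$ and $k=\lfloor n^{7/8}\rfloor$. If $r<1+\sqrt2$, put*

$$\gamma=\frac{(1+\sqrt2-r)^2}{2r}.$$

*If $\log n\le m^\beta$ for some $\beta<\gamma$, the forest is blind for all admissible $k$, $q$ and $B$. If $\log(n/k)\ge m^\beta$ for some $\beta>\gamma$, it is consistent.*

**Remark.** First, in the setting of the Corollary the forest improves on kernel and nearest-neighbour weights for every $r>1$, because $\gamma<1$. Those weights depend only on the distances $|\mathbf X_i-\mathbf x|$. By exchangeability of the coordinates, their expected mass on the wrong group is $\mathrm E\sum_iw_i|\mathbf X_i-\mathbf x|^2/m$. By Hoeffding's inequality this tends to $1/2$ whenever $\log n=o(m)$, so their Step 1 is then inconsistent.

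Second, the lower bound is due to the criterion (2). For $s=1$, select the covariate whose empirical covariance with $\mathbf Y\mathbf Y^\top$ has the largest norm. By Bernstein's inequality and a union bound, this finds the relevant covariate for every $r>1$ as soon as $n/\log m\to\infty$.

Third, neither $\kappa_*$ nor $\gamma(\cdot)$ depends on $d$, on $B$, on the resampling scheme or on the fraction of covariates offered. Both depend on the law of the *irrelevant* covariates, and $\kappa_*\sim\sqrt a/2$ as $a\to0$. Whenever $\underline\kappa>0$, sufficiently rare noise dummies therefore make a polylogarithmic sample size enough.

### 2.4 Examples

The values below come from the formulas above and are not simulation results.

*A change of scale.* Let $s=1$ and $a=1/2$. The ratios $r=1.25,\ 1.5,\ 2$ give $\gamma\approx0.54,\ 0.28,\ 0.04$. The critical ratio $(1+\kappa_*)/(1-\kappa_*)$ is about $2.41$ for $a=1/2$, $1.39$ for $a=0.1$ and $1.11$ for $a=0.01$.

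*A change of correlation.* Let $d=2$, $s=1$ and $a=1/2$. Suppose that the responses have unit variances, with correlation $\varrho>0$ in one group and $-\varrho$ in the other. Each response on its own is independent of $\mathbf X$, and $\kappa(F_0)=\varrho$. A polylogarithmic sample size suffices if $\varrho>\sqrt2-1$. No polynomial sample size does if $\varrho<\sqrt2-1$.

*A two-point version of (1).* Keep $s$ terms in (1), let each $|X_j|$ be uniform on $\{1/4,3/4\}$, and add fair noise covariates. Then $\kappa(F_0)=4/(4s+1)$. For $s=1$, Theorem 2(i) applies. For $s\ge3$, the forest is blind at every sample size polynomial in $m$. For $s=5$, it is still blind at $n=\exp(m^{0.3})$.

## 3 Conclusion

A forest that splits on means can recover a conditional law whose mean is constant, because its own spurious splits create the signal that it needs. With binary covariates, one of them relevant, we have found the critical strength of the variance signal and the exact exponent below it.

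Several cases remain open. We do not cover leaves smaller than Assumption 2(iv) allows. At the critical value we only show that $\exp\{m^{o(1)}\}$ observations suffice. For $s\ge2$, the conditions of Theorem 2 need not be complementary. Finally, continuous noise covariates allow arbitrarily unbalanced splits. The limit $a\to0$ suggests that the threshold then disappears, but we have not proved this.

## 4 Appendix

Throughout, $b=\sqrt{2\log m}$ and $n$ is large. The letter $C$ denotes constants that do not depend on $n$. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform over the nodes considered.

### 4.1 Proof of Theorem 1

We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by the theorem of Strassen (1965). *Let $\mathbf S$ be a sum of independent centered random vectors with norms at most $u$. For each $t>0$, $\mathbf S$ can be coupled with a centered Gaussian vector $\mathbf S'$ of the same covariance so that*

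$$\mathrm P(|\mathbf S-\mathbf S'|>t)\le C\exp\{-t/(Cu)\}, \tag{3}$$

*where $C$ depends only on the dimension.* We also use that a standard Gaussian vector $\mathbf G$ of fixed dimension satisfies $\mathrm P(|\mathbf G|\ge yb)=m^{-y^2+o(1)}$, uniformly for bounded $y\ge0$.

*Notation.* For a face $F$ with $|F|$ points and an observation with $\mathbf V_i\in F$, put

$$\Psi_i=\big(|F|^{1/2}I(\mathbf V_i=\mathbf v)\,\mathbf e_i\big)_{\mathbf v\in F}\in\mathbb R^{d|F|},\qquad \Phi_i=\big(1,\ (2V_{ij}-1)_{j\text{ free}},\ \Psi_i\big).$$

Given $\mathbf V_i\in F$, the matrix $\Phi_i\Phi_i^\top$ has mean $\mathbf I$. For $\mathbf z=(\mathbf z_{\mathbf v})_{\mathbf v\in F}$, let

$$\Pi\mathbf z=|F|^{-1/2}\,\Sigma_F^{-1/2}\sum_{\mathbf v\in F}\Sigma(\mathbf v)^{1/2}\mathbf z_{\mathbf v},\qquad \mathbf z^\perp=\mathbf z-\Pi^\top\Pi\mathbf z.$$

Define $\Pi_j$ like $\Pi$, with a factor $2v_j-1$ inside the sum. Then

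$$\Pi\Psi_i=\Sigma_F^{-1/2}\mathbf Y_i,\quad \Pi_j\Psi_i=(2V_{ij}-1)\Pi\Psi_i,\quad \Pi\Pi^\top=\Pi_j\Pi_j^\top=\mathbf I,\quad \Pi\Pi_j^\top=\mathbf K_j. \tag{4}$$

A *cell* $A$ is a subset of $\{0,1\}^m$ obtained by fixing some coordinates. We write $p_A=\mathrm P(\mathbf X\in A)$, and $i\in A$ means $\mathbf X_i\in A$. The objects above always refer to the face of the cell under consideration.

Put $n_\nu=\sum_iM_i^\nu$ for $\nu=1,2$, so that $n_2\ge n_1\ge\delta n$. For a large constant $C_0$, put

$$\Delta=C_0\{(\log n)^3\log m/k\}^{1/2}.$$

Assumption 2(iv) gives $b^2\Delta\to0$. We call $A$ *large* if $np_A\ge ak/2$. We call it *regular* if it is large and

$$\Big\|\frac1{p_An_\nu}\sum_{i\in A}M_i^\nu\,\Phi_i\Phi_i^\top-\mathbf I\Big\|\le\Delta,\qquad\nu=1,2.$$

A cell with $l$ fixed coordinates has $a^l\le p_A\le(1-a)^l$. A large cell therefore has

$$l\le D:=\frac{\log\{2n/(ak)\}}{\log\{1/(1-a)\}}\le C\log n\le Cm^{1-\delta}.$$

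The first lemma is a union bound over cells, in the manner of Wager and Walther (2015).

**Lemma 1** *Let $\mathcal E$ be the event that all large cells are regular and that*

$$\max_iM_i\le\log n,\qquad\max_i|\mathbf e_i|^2\le3\log n. \tag{5}$$

*Then $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, all nodes are regular, and every leaf has depth between $\log\{\delta n/(2k)\}/\log(1/a)$ and $D$.*

*Proof.* The bounds (5) hold with probability tending to one, by $\mathrm P(M_i\ge t)\le1/t!$ and the chi-square tail. Condition on multiplicities that satisfy the first bound. Let $\phi_i$ be a fixed entry of $I(i\in A)\Phi_i\Phi_i^\top$. For integers $t\ge2$,

$$\sum_i\mathrm E|M_i^\nu\phi_i|^t\le t!\,C^t\,p_An_\nu(\log n)^{2(t-1)}.$$

By Bernstein's inequality, a given large cell fails to be regular with probability at most

$$C\exp\{-\Delta^2k/(C\log^2n)\}=C\exp(-C_0^2\log n\log m/C),$$

where $C$ does not depend on $C_0$. There are at most $(2m+1)^D\le\exp(C\log n\log m)$ large cells. Hence $\mathrm P(\mathcal E)\to1$ if $C_0$ is large enough.

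Now work on $\mathcal E$. The root is large. A regular node $A$ holds $p_An_1(1+O(\Delta))$ observations and has a nonsingular $\hat\Sigma$. If it holds more than $k$ observations, then $np_A\ge k/2$. Its two halves along any unused coordinate are then large, hence regular and nonempty. Since $q>D$, an unused coordinate is offered, and the node is split. By induction, all nodes are regular. A leaf holds at most $k$ observations, so its depth $l$ satisfies $\delta na^l\le2k$. ∎

A *column* $\mathbf c=(c_0,c_1,\dots,c_n)$ lists the values of one covariate at the query point and at the $n$ observations. Let $\mu$ be the law of a noise column, whose entries are independent Bernoulli$(a)$. For a cell $A$, define

$$\mathbf Z_A=\frac{\sum_{i\in A}M_i\Psi_i}{\sqrt{p_An_2}},\qquad \zeta_A(\mathbf c)=\frac{\sum_{i\in A}M_i(c_i-a)\Psi_i}{\sqrt{a(1-a)p_An_2}}.$$

If $A$ is split on a noise column $\mathbf c$, the child $A'$ that contains $\mathbf x$ satisfies the exact recursion

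$$\mathbf Z_{A'}=\begin{cases}\sqrt{1-a}\,\mathbf Z_A-\sqrt a\,\zeta_A(\mathbf c)&\text{if }c_0=0,\\ \sqrt a\,\mathbf Z_A+\sqrt{1-a}\,\zeta_A(\mathbf c)&\text{if }c_0=1.\end{cases} \tag{6}$$

If $A$ is split on a relevant covariate, $\mathbf Z_{A'}$ is a subvector of $\mathbf Z_A$.

Put $\sigma_A^2=1$ if $\hat\Sigma$ is computed in the node. Otherwise define $\sigma_A^2$ by $\Sigma_{F_0}=\sigma_A^2\Sigma_F$. The *score* $S_A(\mathbf c)$ is the square root of $\sigma_A^2n_1/n_2$ times the gain (2) of the column $\mathbf c$. It is zero if $\mathbf c$ is constant in the node. The tree selects the offered column with the highest score.

**Lemma 2** *Fix a sample satisfying (5) for which the root and the cell $A$ are regular.*

*(i) The score of a free relevant covariate $j$ is $|\Pi_j\mathbf Z_A|+O(\Delta|\mathbf Z_A|)$.*

*(ii) There is a deterministic $\eta=o(1/b)$ with the following property. A fresh column $\mathbf c\sim\mu$ can be coupled with a standard Gaussian vector $\mathbf G$ so that, with probability at least $1-m^{-10}$,*

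$$|\zeta_A(\mathbf c)-\mathbf G|\le\eta\qquad\text{and}\qquad\big|S_A(\mathbf c)-|\Pi\mathbf G|\big|\le\eta.$$

*Proof.* Regularity gives $\hat\Sigma=\sigma_A^2\Sigma_F^{1/2}(\mathbf I+O(\Delta))\Sigma_F^{1/2}$. Let bars denote averages in the node. By (2) and (4), for $0<\bar c<1$,

$$S_A(\mathbf c)=(1+O(\Delta))\,\frac{\big|\Pi\sum_{i\in A}M_i(c_i-\bar c)\Psi_i\big|}{\sqrt{\bar c(1-\bar c)\,p_An_2}}. \tag{7}$$

For $c_i=V_{ij}$, we have $\bar c=1/2+O(\Delta)$ and $(c_i-1/2)\Pi\Psi_i=\Pi_j\Psi_i/2$. This proves (i).

For (ii), define $\tilde\zeta$ like $\zeta_A(\mathbf c)$, with $\Phi_i$ in place of $\Psi_i$. Under $\mu$, it is a sum of independent centered vectors with norms at most $C(\log n)^{3/2}k^{-1/2}$, and its covariance is $\mathbf I+O(\Delta)$. Apply (3) with $t$ a large multiple of $(\log n)^{3/2}k^{-1/2}\log m$, so that $t=O(b\Delta)$. We obtain a standard Gaussian $\tilde{\mathbf G}$ such that $|\tilde{\mathbf G}|\le4b$ and $|\tilde\zeta-\tilde{\mathbf G}|=O(b\Delta)$, with probability at least $1-m^{-10}$. Let $\mathbf G$ be the block of $\tilde{\mathbf G}$ that corresponds to $\Psi_i$.

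On this event $|\tilde\zeta|\le5b$. The first entry of $\tilde\zeta$ then gives $\bar c-a=O(b\sqrt{\log n/k})=O(\Delta)$. Moreover,

$$\sum_{i\in A}M_i(c_i-\bar c)\Psi_i=\sum_{i\in A}M_i(c_i-a)\Psi_i-\bar\Psi\sum_{i\in A}M_i(c_i-a),\qquad|\bar\Psi|=O(\Delta).$$

Thus (7) yields $S_A(\mathbf c)=|\Pi\zeta_A(\mathbf c)|+O(b\Delta)$. We take $\eta=Cb\Delta$. ∎

Lemma 2 concerns a fresh column, whereas the tree examines the same columns at every level. We now deal with this dependence.

Let $A_0\supset A_1\supset\cdots$ be the path to $\mathbf x$. We abbreviate $\mathbf Z_{A_l},\zeta_{A_l},S_{A_l}$ to $\mathbf Z_l,\zeta_l,S_l$. Let $S_l^*$ be the winning score at $A_l$. If the winner is a noise column, let $\zeta_l^*$ be its value of $\zeta_l$. Let $\mathcal H_l$ be the $\sigma$-field generated by:

- all $M_i$, $\mathbf e_i$ and relevant columns;
- the offered sets and the indices of the winners at $A_0,\dots,A_{l-1}$;
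- the entire columns of these winners.

Let $\rho<1$ be such that $\rho^2\ge1-a$ and $\rho^2\ge\{1+\kappa(F)\}/2$ for all faces with a free coordinate. Fix $\varepsilon>0$ so small that

$$1-2\varepsilon>(1+\varepsilon)\rho,\qquad(1-2\varepsilon)^2>1-\delta. \tag{8}$$

We call the split at $A_t$ *typical* if $S_t^*\ge(1-\varepsilon)b$ and if, when the winner is a noise column,

$$|\Pi\zeta_t^*|\ge(1-2\varepsilon)b\qquad\text{and}\qquad|\zeta_t^*|\le3b.$$

Let $\mathcal G_l\in\mathcal H_l$ be the event that (5) holds, $|\mathbf Z_0|\le\varepsilon b$, the nodes $A_0,\dots,A_l$ exist and are regular, and the splits at $A_0,\dots,A_{l-1}$ are typical. By (6) and induction,

$$|\mathbf Z_l|\le C_1b\quad\text{on }\mathcal G_l,\qquad C_1=3/(1-\sqrt{1-a}). \tag{9}$$

**Lemma 3** *On $\mathcal G_l$ and given $\mathcal H_l$, the unused noise columns are independent. The law $\mu'$ of each of them satisfies $\mu'\le2\mu$. It also satisfies*

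$$\mu'(E)\ge\mu(E)/2-m^{-9}$$

*for every set $E\subset\{|\Pi\zeta_l|\le(1+\varepsilon)b\}$ that is determined by $c_0$ and $(c_i)_{i\in A_l}$.*

*Proof.* Fix the variables that generate $\mathcal H_l$. The only constraint on an unused column is that it lost to the winner whenever it was offered. These are separate constraints on independent columns. The columns therefore remain independent, and each has law $\mu$ conditioned on a set that contains

$$\Lambda=\{\mathbf c:\ S_t(\mathbf c)<S_t^*\text{ for all }t<l\}.$$

Write $\xi_t=\Pi\zeta_t(\mathbf c)$. By Lemma 2(ii), outside a set of $\mu$-measure at most $Dm^{-10}\le m^{-9}$, any $\mathbf c\notin\Lambda$ has $|\xi_t|\ge(1-2\varepsilon)b$ for some $t<l$.

Let $\Gamma_t$ be $p_{A_t}$ times the matrix $\Sigma_F$ of the face of $A_t$. Separating the observations in $A_l$ from those in $A_t\setminus A_l$, and using (4), we get

$$\xi_t=\Gamma_t^{-1/2}\Gamma_l^{1/2}\xi_l+\xi_t',$$

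where $\xi_t'$ is independent of $E$ under $\mu$. The matrix $\Gamma_t^{-1/2}\Gamma_{t+1}\Gamma_t^{-1/2}$ is one of $a\mathbf I$, $(1-a)\mathbf I$ and $(\mathbf I\pm\mathbf K_j)/2$. Hence $\|\Gamma_t^{-1/2}\Gamma_{t+1}^{1/2}\|\le\rho$, and so $\|\Gamma_t^{-1/2}\Gamma_l^{1/2}\|\le\rho^{l-t}$. On $E$, the inequality $|\xi_t|\ge(1-2\varepsilon)b$ therefore forces

$$|\xi_t'|\ge u_{l-t}\,b,\qquad u_h:=1-2\varepsilon-(1+\varepsilon)\rho^h.$$

The covariance of $\xi_t'$ is at most $(1+\Delta)\mathbf I$, and its summands are bounded as in Lemma 2. By (3), the last event has $\mu$-measure at most $m^{-u_{l-t}^2+o(1)}$. By (8), $u_1>0$ and $u_{h_0}^2>1-\delta$ for some fixed $h_0$. Thus

$$\sum_{1\le h\le D}m^{-u_h^2+o(1)}\le h_0\,m^{-u_1^2+o(1)}+D\,m^{-u_{h_0}^2+o(1)}\to0.$$

We conclude that $\mu(E\cap\Lambda)\ge(1-o(1))\mu(E)-m^{-9}$. The choice $E=\{|\xi_l|\le b\}$ gives $\mu(\Lambda)\to1$. Both claims now follow from $\mu(\cdot\cap\Lambda)\le\mu'\le\mu/\mu(\Lambda)$. ∎

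**Lemma 4** *Suppose that $\mathcal G_l$ holds and that $A_l$ has more than $k$ observations. Given $\mathcal H_l$, the following hold.*

*(a) With probability at least $1-m^{-2}$, the node is split and the split is typical.*

*(b) Uniformly in $y\in[0,8]$, the probability that a noise column wins with $|\zeta_l^*|^2\ge(1+y)b^2$ is at most $m^{-y+o(1)}$.*

*(c) Let $\mathbf h$ satisfy $|\Pi\mathbf h|=1$ and $|\mathbf h^\perp|^2=y\le1$. With probability at least $m^{-y}/C$, either a relevant covariate wins, or a noise column wins and*

$$\big|\mathbf Z_{l+1}-\sqrt{1-a}\,\mathbf Z_l-\sqrt a\,b\,\mathbf h\big|\le\sqrt a\,\varepsilon b.$$

*(d) If $|\Pi_j\mathbf Z_l|\ge(1+\varepsilon)b$ for a free $j$, a relevant covariate wins with probability at least $\delta/2$.*

*Proof.* The offered set is independent of the columns and of $\mathcal H_l$. It contains at least $q-s-D\ge\delta m/2$ unused noise columns.

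For (b), Lemmas 2 and 3 and a union bound over the columns give the bound $2m\{m^{-1-y+o(1)}+m^{-10}\}$.

For (a), let $E=\{S_l\ge(1-\varepsilon)b,\ |\Pi\zeta_l|\le b\}$. Lemma 2 gives $\mu(E)\ge m^{-(1-\varepsilon)^2-o(1)}$. By Lemma 3, the probability that no offered unused noise column lies in $E$ is at most $\exp(-m^\varepsilon)$. The probability that some unused noise column has $|S_l-|\Pi\zeta_l||>2\eta$ is at most $2m^{-9}$. Together with (b) for $y=8$, this proves (a).

For (c), define $b_*$ by $\mathrm P(|\Pi\mathbf G|>b_*)=1/m$. The tail $\mathrm P(|\Pi\mathbf G|>t)$ is asymptotically proportional to $t^{d-2}e^{-t^2/2}$. Hence $b_*/b\to1$ and, since $\eta b\to0$, we have $\mathrm P(|\Pi\mathbf G|>b_*\pm\eta)\sim1/m$. Consider the three independent events

$$b_*+\eta<|\Pi\mathbf G|\le(1+\tfrac\varepsilon4)b,\qquad\Big|\frac{\Pi\mathbf G}{|\Pi\mathbf G|}+\Pi\mathbf h\Big|\le\frac\varepsilon4,\qquad|\mathbf G^\perp+b\mathbf h^\perp|\le\frac{\varepsilon b}4.$$

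The first has probability $(1+o(1))/m$, and the second has a fixed positive probability. Shifting a centered ball by $\mathbf z$ multiplies its standard Gaussian measure by at least $e^{-|\mathbf z|^2/2}$, so the third has probability at least $m^{-y}/2$. Together they imply $|\mathbf G+b\mathbf h|\le3\varepsilon b/4$. By Lemma 2 and the independence of $c_0$, the set

$$E_1=\{S_l>b_*,\ \ |\zeta_l+b\mathbf h|\le\varepsilon b,\ \ c_0=0\}$$

has $\mu(E_1)\ge m^{-1-y}/C$. Also, $\mu(S_l>b_*)\le2/m$.

By Lemma 3, the probability that exactly one offered noise column has $S_l>b_*$, and that this column lies in $E_1$, is at least

$$\frac{\delta m}2\cdot\frac{m^{-1-y}}C\cdot\Big(1-\frac4m\Big)^m.$$

On that event, either this column or a relevant covariate wins. Now (6) gives (c).

For (d), covariate $j$ is offered with probability at least $\delta$. By Lemma 2(i) and (9), its score exceeds $(1+\varepsilon/2)b$. Some noise column reaches this level with probability at most $2m\{m^{-(1+\varepsilon/2)^2+o(1)}+m^{-10}\}$, which tends to zero. ∎

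We now prove the theorem in three steps.

**1st step: the whole path is typical.** Let $\mathcal G$ be the event that $\mathcal G_l$ holds at the depth $l$ of the leaf, and hence at all smaller depths. We have $\mathrm E|\mathbf Z_0|^2=d2^s$. Apply Lemma 1, and apply Lemma 4(a) at the first split that is not typical. This gives

$$\mathrm P(\mathcal G^c)\le\mathrm P(\mathcal E^c)+\mathrm P(|\mathbf Z_0|>\varepsilon b)+(D+1)m^{-2}\to0.$$

**2nd step: parts (i) and (ii).** Put $\kappa=\kappa(F)>0$ and $\omega=\sqrt{1-\kappa^2}$. Choose a free $j$ and a unit vector $\mathbf u$ with $|\mathbf K_j\mathbf u|=\kappa$. By (4),

$$\Pi_j^\top\mathbf u=\kappa\mathbf f_1+\omega\mathbf f_2,$$

where $\mathbf f_1$ and $\mathbf f_2$ are unit vectors in the range of $\Pi^\top$ and in the kernel of $\Pi$, respectively.

In case (i), put $\lambda=0$. In case (ii), choose $\lambda\in(0,1]$ with $\gamma(\kappa)<\lambda^2<\beta$. In both cases $\kappa/\kappa_*+\omega\lambda>1$. The numbers $\alpha_t=\sqrt a\,(1-a)^{(t-1)/2}$, $t\ge1$, satisfy $\sum\alpha_t=1/\kappa_*$ and $\sum\alpha_t^2=1$. We can therefore fix $L$ large and $\varepsilon$ small so that

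$$\sum_{t=1}^L\alpha_t(\kappa+\omega\lambda\alpha_t)-\varepsilon/\kappa_*-C_1(1-a)^{L/2}\ge1+\varepsilon. \tag{10}$$

Call a depth $l$ *open* if $\mathcal G_l$ holds and $A_l$ has face $F$ and more than $k$ observations. This is an event in $\mathcal H_l$. Starting from an open depth $l$, apply Lemma 4(c) at the depths $l+L-t$, for $t=L,\dots,1$, with

$$\mathbf h_t=\mathbf f_1+\lambda\alpha_t\mathbf f_2,\qquad|\mathbf h_t^\perp|^2=\lambda^2\alpha_t^2.$$

We stop as soon as a depth is not open, which happens in particular after a relevant split. By successive conditioning, with probability at least $m^{-\lambda^2}/C$, either one of the depths $l+1,\dots,l+L$ is not open, or

$$\Big|\mathbf Z_{l+L}-(1-a)^{L/2}\mathbf Z_l-b\sum_{t=1}^L\alpha_t\mathbf h_t\Big|\le\varepsilon b/\kappa_*.$$

In the second case, (9) and (10) give

$$|\Pi_j\mathbf Z_{l+L}|\ge\langle\Pi_j^\top\mathbf u,\mathbf Z_{l+L}\rangle\ge(1+\varepsilon)b,$$

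and Lemma 4(d) applies if $l+L$ is open. Hence, given $\mathcal H_l$, the depths $l+1,\dots,l+L+1$ are all open with probability at most $1-m^{-\lambda^2}/C$.

On $\mathcal G$, every split counted by $T_F$ occurs at an open depth. We iterate the last bound from the first depth at which the face is $F$, which is a stopping time. For all integers $t\ge1$,

$$\mathrm P\{T_F>t(L+1)\}\le\mathrm P(\mathcal G^c)+\big(1-m^{-\lambda^2}/C\big)^t.$$

This proves (i), where $\lambda=0$, and (ii), where $\lambda^2<\beta$.

**3rd step: part (iii).** We show that a first relevant split requires unusually large values of $|\zeta^*_t|$ just before it. Put $\gamma_0=\gamma(\kappa(F_0))$ and take $\beta'\in(\beta,\gamma_0)$. Fix $L$ large and then $\varepsilon$ small, so that

$$2\chi+4L\varepsilon\le\gamma_0-\beta',\qquad\text{where }\chi=3\varepsilon+C_1(1-a)^{L/2}.$$

If $\mathcal G_t$ holds and $A_t$ is split on a noise column, define the excess

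$$y_t=\min\big\{8,\ (|\zeta_t^*|^2/b^2-1)_+\big\}.$$

Otherwise, and for $t<0$, put $y_t=0$. Then $y_t$ is $\mathcal H_{t+1}$-measurable. Integrating the tail bound of Lemma 4(b) gives $\mathrm E(m^{y_t}\mid\mathcal H_t)\le m^{o(1)}$. By Markov's inequality, uniformly in $l$,

$$\mathrm P(y_{l-1}+\dots+y_{l-L}\ge\beta')\le m^{-\beta'+o(1)}. \tag{11}$$

Suppose that $\mathcal G$ holds and that the first relevant split occurs at $A_l$, on covariate $j$. This split is typical, so Lemma 2(i) and (9) give a unit vector $\mathbf u$ with

$$\langle\Pi_j^\top\mathbf u,\mathbf Z_l\rangle\ge(1-2\varepsilon)b.$$

Put $\kappa=|\mathbf K_j\mathbf u|\le\kappa(F_0)$ and $\omega=\sqrt{1-\kappa^2}$. By (4), every $\mathbf z$ satisfies $|\langle\Pi_j^\top\mathbf u,\mathbf z\rangle|\le\kappa|\Pi\mathbf z|+\omega|\mathbf z^\perp|$.

Unrolling (6) over the last $L'=\min(L,l)$ splits gives

$$\mathbf Z_l=\alpha_0\mathbf Z_{l-L'}+\sum_{t=1}^{L'}\pm\,\alpha_t\,\zeta^*_{l-t}.$$

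The coefficients $\alpha_t\ge0$ now depend on the query point, and $\alpha_0\le(1-a)^{L'/2}$. The first term has norm at most $C_1(1-a)^{L/2}b$ if $l\ge L$, and at most $\varepsilon b$ if $l<L$. By induction on the number of splits,

$$\sum_{t\ge1}\alpha_t^2\le1,\qquad\sum_{t\ge1}\alpha_t\le1/\kappa_*.$$

For the second inequality, note that $\sqrt a/\kappa_*+\sqrt{1-a}\le\sqrt{1-a}/\kappa_*+\sqrt a=1/\kappa_*$.

Put $x_t=|\Pi\zeta^*_{l-t}|/b$ and $z_t=|(\zeta^*_{l-t})^\perp|/b$. The preceding bounds give

$$1-\chi\le\sum_{t=1}^{L'}\alpha_t(\kappa x_t+\omega z_t). \tag{12}$$

Since the splits are typical, $x_t\ge1-2\varepsilon$ and $x_t^2+z_t^2\le1+y_{l-t}$. Let $\theta=(1-\kappa/\kappa_*)/\omega^2$, which lies in $(0,1]$. Then

$$2\theta\alpha_t\kappa(x_t-1)\le(x_t^2-1)_+\le x_t^2-1+4\varepsilon,\qquad2\theta\alpha_t\omega z_t\le\theta^2\omega^2\alpha_t^2+z_t^2.$$

Multiplying (12) by $2\theta$ and inserting these inequalities, we get

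$$2\theta(1-\chi)\le2\theta\kappa/\kappa_*+\theta^2\omega^2+4L\varepsilon+\sum_{t=1}^Ly_{l-t}.$$

Now $2\theta(1-\kappa/\kappa_*)-\theta^2\omega^2=\gamma(\kappa)\ge\gamma_0$, so $\sum_{t=1}^Ly_{l-t}\ge\beta'$. This implication is deterministic, so it does not matter that $j$ and $\mathbf u$ are random.

By (11) and a union bound over $l$, the probability that one of the first $m^\beta$ splits is relevant is at most $\mathrm P(\mathcal G^c)+m^{\beta-\beta'+o(1)}$, which tends to zero. ∎

### 4.2 Proof of Theorem 2

**1st step: the face of the leaf.** Consider one tree. If $\Sigma(\cdot)$ is not constant on the face of the leaf containing $\mathbf x$, it is not constant on the face of any ancestor either. The depth of the leaf is then at most $\sum_FT_F$, where the sum is over the finitely many faces on which $\Sigma(\cdot)$ is not constant.

By Theorem 1, this sum is $O_{\rm p}(1)$ in case (i) and $o_{\rm p}(m^\beta)$ in case (ii). In both cases it is, with probability tending to one, smaller than the minimal depth in Lemma 1. Hence, with probability tending to one, $\Sigma(\cdot)$ is constant on the face of the leaf.

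In case (iii), $D\le m^{\beta'}$ for some $\beta'\in(0,\gamma(\kappa(F_0)))$. By Lemma 1 and Theorem 1(iii), the face of the leaf is $F_0$ with probability tending to one.

**2nd step: the weighted law.** Condition on the relevant part $\mathbf v$ of $\mathbf x$, which takes each of its values with probability $2^{-s}$. Let $\mathrm P_\infty$ be $\mathcal N(\mathbf 0,\Sigma(\mathbf v))$ in cases (i) and (ii), and the marginal law of $\mathbf Y$ in case (iii). By the first step, with probability tending to one the leaf is a large cell $A$ for which the law of $\mathbf Y$ given $\mathbf X\in A$ is $\mathrm P_\infty$.

Let $\varphi$ be bounded and continuous. Since $k/(\log n\log m)\to\infty$, Bernstein's inequality and the count of cells in Lemma 1 give

$$\max_{A\text{ large}}\Big|\frac1{np_A}\sum_{i\in A}\varphi(\mathbf Y_i)-\mathrm E\{\varphi(\mathbf Y)\mid\mathbf X\in A\}\Big|\to0\quad\text{in probability}.$$

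The same holds for $\varphi=1$. Thus the average of $\varphi(\mathbf Y_i)$ in the leaf converges to $\int\varphi\,d\mathrm P_\infty$ in probability and, being bounded, in $L_1$. This $L_1$ error is the same for all trees, so it bounds that of the forest for every $B$. Hence $\mathrm P^{(n)}_{w(\mathbf x)}\to\mathrm P_\infty$ weakly, in probability.

**3rd step: the quantiles.** This is a standard stability argument; compare del Barrio et al. (2022). Passing to subsequences, we may assume that the weak convergence holds almost surely, and argue for a fixed outcome. We use two published facts.

- If a density on $\mathbb R^d$ is bounded away from zero and infinity on every ball, its center-outward quantile function is continuous on the open unit ball minus the origin (Figalli, 2018). This applies to the quantile function $\mathbf Q$ of $\mathrm P_\infty$.
- Weak limits of couplings with cyclically monotone support have cyclically monotone support. If one marginal is absolutely continuous, there is only one such coupling with given marginals (McCann, 1995).

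The optimal couplings $\pi_n$ of Step 2 have cyclically monotone support and form a tight sequence. They therefore converge weakly to the law of $(\mathbf U,\mathbf Q(\mathbf U))$, where $\mathbf U\sim\mathrm U_d$. In particular, each $(\mathbf g',\mathbf Q(\mathbf g'))$ with $0<|\mathbf g'|<1$ is a limit of points $(\mathbf g_n',\mathbf y_n')$ in the support of $\pi_n$.

Let grid points $\mathbf g_n$ converge to $\mathbf g$, with $0<|\mathbf g|<1$, and put $\mathbf y_n=\mathbf Q^{(n)}_\pm(\mathbf g_n|\mathbf x)$. The support of $\pi_n$ is monotone, and $\mathbf y_n$ is a convex combination of responses paired with $\mathbf g_n$. Hence

$$\langle\mathbf y_n,\mathbf g_n'-\mathbf g_n\rangle\le\langle\mathbf y_n',\mathbf g_n'-\mathbf g_n\rangle.$$

Take $\mathbf g'=\mathbf g+t\mathbf u$, where $t>0$ is small and $\mathbf u$ runs over the $2d$ signed coordinate vectors. These inequalities show that $\mathbf y_n$ is bounded, and that each of its limit points $\mathbf y$ satisfies $\langle\mathbf y,\mathbf u\rangle\le\langle\mathbf Q(\mathbf g+t\mathbf u),\mathbf u\rangle$. Letting $t\to0$ gives $\mathbf y=\mathbf Q(\mathbf g)$. By compactness, the convergence is uniform over the grid points with $\tau_1\le|\mathbf g|\le\tau_2$. The forest is therefore consistent in cases (i) and (ii), and blind in case (iii). ∎
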